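# Markovian Experimental Design with Integer Budgets: The Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to spend an integer labeling budget at each stage while a linear model drifts. Yıldız et al. proved that, under isotropic mean-reverting drift, the best stationary *fractional* D-optimal design solves a convex program. We treat *integer* designs, arbitrary linear-Gaussian drift and time-varying candidate pools, and we compete with all adaptive policies. With $n\ge d$ labels per stage in dimension $d$, an online sampling rule follows any fractional plan. At every stage, it inflates the expected determinant of the posterior covariance by at most $\alpha=n^d(n-d)!/n!$. This is the constant known for one stage without drift, so rounding errors do not accumulate. We obtain a deterministic polynomial-time algorithm for the end-to-end problem with ratio arbitrarily close to $\alpha^{1/d}<e$, and the same guarantee in steady state. Finally, we show that $\alpha$ is exact for every $n\ge d$, and that improving the end-to-end ratio by any constant factor is NP-hard. At $n=d-1$, every constant ratio is NP-hard, even for isotropic drift.

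## 1 Introduction

A deployed predictor must be refreshed as the relation between features and labels changes. Labels are costly, so each refresh uses only a few of the available experiments. Yıldız, Su, Joe-Wong, Yeh and Ioannidis [17] model this as experimental design for a Kalman filter with drift

$$\beta_{k}=\rho\beta_{k-1}+(1-\rho)\beta_*+w_k,\qquad w_k\sim\mathcal N(0,\sigma_w^2I).\tag{1}$$

Their main theorem [17, Thm. 5] says that the steady-state D-optimal objective is non-decreasing and concave in a stationary fractional design. They leave open more general drift, and the tractability of non-myopic, end-to-end selection.

A learner, however, buys whole labels. The loss from rounding a single design is well understood. Under drift, each rounded design becomes part of the next prior, and the dynamics may retain exactly the directions in which it was poor. Hence our question: how much is lost when every stage must be rounded?

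We answer it exactly. Our contributions are as follows.

- We show that an online rule rounds any fractional plan, under any linear-Gaussian drift, with a loss that does not depend on the dynamics, the pools or the horizon (Thm. 1).
- We derandomize the rule. For every $n\ge d$, this gives a polynomial-time $e$-approximation for end-to-end D-optimal selection, with a ratio that improves to about $1+(d-1)/(2n)$ for large $n$ (Thm. 2). The same ratio holds in steady state (Thm. 3). The range $n\ge d$ contains the full-rank regime of [17, Thm. 4].
- We prove that the rounding constants are exact and that the end-to-end ratio is optimal unless P = NP (Thm. 4). One label fewer than the dimension already rules out every constant ratio, even under (1) (Thm. 5).

The main difficulty is that a bound on the determinant cannot be carried from one stage to the next, since the drift turns it into a combination of smaller minors. We therefore bound the expected minors of *all orders* together, in the semidefinite order, with one constant for each order. We find a sequence of constants that both the drift and the measurement update preserve. A matching construction shows that none of them can be lowered.

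## 2 Related Work

For static D-optimal design with repetitions, Nikolov [11] obtained the constant $\alpha$ at $n=d$, and Singh and Xie [14] obtained it for all $n\ge d$. Nikolov, Singh and Tantipongpipat [12] introduced proportional volume sampling and proved the ratio $n/(n-d+1)$ for A-optimality. Lau, Wang and Zhou [7] proved the ratio $(1-\sqrt{(d-1)/n})^{-2}$ for E-optimality. The last two methods can be applied stage by stage under drift, but at $n=d$ their ratios are $d$ and about $4d^2$ (Sec. 4).

A second line of work is sensor scheduling. Convex relaxations for general dynamics appear in Le Ny, Feron and Dahleh [8] and in Maity, Hartman and Baras [9]. The concavity and time-averaging arguments we need are standard in that literature. We include them for completeness and do not claim them as new. Gupta et al. [6] bound the expected covariance of a random schedule through concavity of the Riccati map. Calle and Bopardikar [3] use matrix concentration, which needs budgets well above the dimension. For fixed sensor sets, the steady-state log-determinant criterion is in general neither submodular nor supermodular [18], and the trace criterion is inapproximable [16]. We know of no earlier constant ratio for the filtering log-determinant that covers all $n\ge d$.

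Closest in method are the Bayesian versions of proportional volume sampling, due to Dereziński, Liang and Mahoney [4], Tantipongpipat [15], and Poinas and Bardenet [13]. The distribution we use within a stage is the fixed-size version in [13]. These works analyze one design with a fixed prior. Our contribution is to analyze its repeated use, where the prior is itself the random result of all earlier roundings, and to prove that the resulting guarantee is optimal.

## 3 Integer Experimental Design under Concept Drift

### 3.1 Problem Setting

**Label Collection.** At stage $k$ the learner sees a pool $\{x_{k1},\dots,x_{kp_k}\}\subset\mathbb R^d$. It selects a *design* $S_k=(i_1,\dots,i_n)\in[p_k]^n$, with repetitions allowed. Each selected vector $x$ returns the label $x^\top\beta_k$ plus independent Gaussian noise. We scale the pool so that this noise has variance one, and write

$$B_k(S)=\sum_{a=1}^n x_{ki_a}x_{ki_a}^\top .$$

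**Concept Drift.** The initial model $\beta_0$ is Gaussian with covariance $\Sigma_0\succ0$, and

$$\beta_k=A_k\beta_{k-1}+\mu_k+w_k,\qquad w_k\sim\mathcal N(0,W_k),$$

with independent noises and known $A_k,\mu_k,W_k$. We assume only that $A_kA_k^\top+W_k\succ0$. The dynamics may be unstable or time-varying, and $W_k$ may be singular.

**Estimation.** The prior precision and posterior covariance at stage $k$ are

$$P_k=(A_k\Sigma_{k-1}A_k^\top+W_k)^{-1},\qquad \Sigma_k=(P_k+B_k(S_k))^{-1}.\tag{2}$$

This also holds, along each realized sequence of designs, for policies that randomize or react to past labels. We write $P_k=\Psi_k(\Sigma_{k-1}^{-1})$, where

$$y^\top\Psi_k(Q)y=\inf\{x^\top Qx+\|w\|^2:\ A_kx+W_k^{1/2}w=y\}.\tag{3}$$

This formula defines $\Psi_k$ for all $Q\succeq0$. It shows that $\Psi_k$ is monotone and concave in the semidefinite order.

**Fractional Plans.** A *plan* is a sequence of probability vectors $\pi_k$ on the pools. Replacing $B_k(S_k)$ in (2) by $\bar B_k=n\sum_i\pi_{ki}x_{ki}x_{ki}^\top$ defines $\bar P_k$ and $\bar\Sigma_k$, with $\bar\Sigma_0=\Sigma_0$.

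### 3.2 Rounding a Fractional Plan

The *determinantal rule* draws the design at stage $k$ from

$$\Pr\big[S_k=(i_1,\dots,i_n)\mid\text{past}\big]\ \propto\ \det\big(P_k+B_k(S_k)\big)\prod_{a=1}^n\pi_{ki_a}.\tag{4}$$

Here $P_k$ is the learner's actual prior precision, so the rule favors directions that earlier draws neglected.

Let $C_j(X)$ be the $j$-th compound of $X$, that is, the matrix of its $j\times j$ minors.

**Theorem 1.** *Let $1\le r\le\min\{n,d\}$, and suppose that each pool spans a subspace of dimension at most $r$. Put*

$$q_i=\min\{d-i,\ r-1\},\qquad \alpha_0=1,\qquad \alpha_j=\prod_{i=1}^j\frac{n}{n-q_i}.$$

*For every plan, the rule (4) satisfies*

$$\mathbb E\,C_j(\Sigma_k)\ \preceq\ \alpha_j\,C_j(\bar\Sigma_k)\qquad\text{for all }k\ge0\text{ and }1\le j\le d.$$

*Each stage can be sampled with $\mathrm{poly}(n,d,p_k)$ arithmetic operations.*

We prove this in App. B. When $n\ge d$ we may always take $r=d$. The case $j=d$ then reads

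$$\mathbb E\det\Sigma_k\le\alpha\det\bar\Sigma_k,\qquad \alpha=\frac{n^d\,(n-d)!}{n!}\le\frac{d^d}{d!}\le e^{d-1}.\tag{5}$$

By Markov's inequality, the loss in log-determinant at any given stage exceeds $\log\alpha+t$ with probability at most $e^{-t}$. Lower orders cover subsets of parameters and predictions: $\mathbb E\det(X\Sigma_kX^\top)\le\alpha_j\det(X\bar\Sigma_kX^\top)$ for every $j\times d$ matrix $X$.

**Online Use.** The rule needs nothing from future stages. The dynamics, pools and plan may be revealed one stage at a time, provided that they do not react to the learner's draws. The myopic plan of [17], computed from the matrices $\bar\Sigma_k$, is an example.

**Unknown Mean.** If $\beta_*$ in (1) has a Gaussian prior, append it to the state. The dimension doubles, while the pools keep rank at most $d$. For $n\ge d$, Thm. 1 then bounds the expected determinant of the exact posterior covariance of $\beta_k$ with the factor $(n/(n-d+1))^d$.

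### 3.3 Optimal Design Selection

In this section $n\ge d$, and $\alpha$ is as in (5).

#### 3.3.1 End-to-End Selection

Given a horizon $T$ and weights $\omega_k\ge0$ summing to one, the learner maximizes

$$\mathcal J=\sum_{k=1}^T\omega_k\log\det\Sigma_k^{-1}.$$

Let $\mathcal J^*$ be the maximum over all sequences of designs. By (2), no adaptive policy exceeds it. The *approximation ratio* of a schedule is $\exp((\mathcal J^*-\mathcal J)/d)$, the reciprocal of its D-efficiency.

**Theorem 2.** *Given rational data and a rational plan, a deterministic algorithm finds designs with*

$$\sum_{k=1}^T\omega_k\frac{\det\Sigma_k}{\det\bar\Sigma_k}\le\alpha$$

*in time polynomial in $n$ and the input length. Consequently, for every $\varepsilon\in(0,1]$, one can find a schedule with $\mathcal J\ge\mathcal J^*-\log\alpha-\varepsilon$ in time polynomial in $n$, the input length and $\log(1/\varepsilon)$. Its approximation ratio is at most $e$.*

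App. C contains the proof. The algorithm solves a convex relaxation and rounds it using an explicit potential that accounts for all future stages.

#### 3.3.2 Steady-State Selection

Now fix $A$, $W\succ0$ and a pool spanning $\mathbb R^d$. For $\pi\ge0$, let $\bar B(\pi)=n\sum_i\pi_ix_ix_i^\top$. Let $\bar Q(\pi)$ be the largest positive semidefinite solution of the Riccati equation

$$Q=\Psi(Q)+\bar B(\pi),$$

and put $G(\pi)=\log\det\bar Q(\pi)\in[-\infty,\infty)$. Under (1), this is the objective of [17, Thm. 5].

**Theorem 3.** *The following hold for every $A$ and every $W\succ0$.*

*(a) $G$ is well defined, non-decreasing and concave. It attains a finite maximum $G^*$ over the probability simplex, at some $\pi^*$.*

*(b) On every sample path, every policy satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{k\le T}\log\det\Sigma_k^{-1}\le G^*.$$

*(c) From any $\Sigma_0$, the rule (4) with $\pi_k\equiv\pi^*$ satisfies*

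$$\liminf_{k\to\infty}\mathbb E\log\det\Sigma_k^{-1}\ge G^*-\log\alpha.$$

*(d) For each $\varepsilon\in(0,1)$, an explicit deterministic, time-invariant feedback policy satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{k\le T}\log\det\Sigma_k^{-1}\ge G^*-\log\frac{\alpha}{1-\varepsilon}.$$

App. D contains the proof. Part (a) includes [17, Thm. 5]. Parts (b)–(d) show that its convex program determines the best value of all integer policies within the factor $\alpha^{1/d}$, and they give policies attaining that guarantee.

## 4 Worst-Case Evaluation

Table 1 compares our ratio with two stage-by-stage uses of static rounding. Spectral rounding [7] gives $B_k(S_k)\succeq c\bar B_k$, and hence $\Sigma_k\preceq\bar\Sigma_k/c$. Proportional volume sampling [12] bounds $\mathbb E\,B_k(S_k)^{-1}$, and this passes through (2) by concavity.

**Table 1.** Guaranteed ratios. The numerical rows use sizes from the experiments of [17].

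| $(n,d)$ | Spectral rounding | Volume sampling | $\alpha^{1/d}$ |
|---|---|---|---|
| $(30,7)$ | 3.27 | 1.25 | **1.11** |
| $(25,12)$ | 8.82 | 1.79 | **1.30** |
| $(50,30)$ | 17.6 | 2.38 | **1.45** |
| $n=d$ | $\approx4d^2$ | $d$ | $<e$ |
| $n\gg d$ | $\approx1+2\sqrt{(d-1)/n}$ | $\approx1+(d-1)/n$ | $\approx1+(d-1)/(2n)$ |

Volume sampling can really lose the factor $d$ relative to a plan. Take $n=d$, no drift and a diffuse prior. At stage $k\le d$, offer $e_k$ and the vectors $\varepsilon e_i$ for $i\ne k$, with a plan of full support that puts mass $1-\varepsilon$ on $e_k$. Volume sampling must take each vector once. As $\varepsilon\to0$ it ends with covariance close to $I$, whereas the plan ends close to $I/d$.

No rule improves on (4) in the worst case.

**Theorem 4.** *(a) For all $1\le r\le\min\{n,d\}$ and $\varepsilon>0$, there are a $d$-stage instance with pools of rank at most $r$ and a plan with the following property. For every schedule and every $j\le d$, the leading $j\times j$ minor of $\Sigma_d$ is at least $(1-\varepsilon)\alpha_j$ times that of $\bar\Sigma_d$.*

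*(b) Fix a rational $\theta\in(0,1]$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm for end-to-end selection has ratio $(1-\varepsilon)\alpha^{1/d}$ on all instances with $n=\lceil d/\theta\rceil$. Likewise, none has ratio $e-\varepsilon$ for $n=d$.*

The condition $n\ge d$ is also sharp, already in the model of [17].

**Theorem 5.** *Consider the drift (1), a fixed pool spanning $\mathbb R^d$, and $n=d-1$. Let $\mathrm{OPT}$ be the supremum over schedules of $\liminf_T\frac1T\sum_{k\le T}\log\det\Sigma_k^{-1}$. Unless P = NP, no polynomial-time algorithm estimates $\exp(\mathrm{OPT}/d)$ within any constant factor.*

These are proved in Apps. E and F.

## 5 Conclusion

When the budget is at least the dimension, every stage of a drifting experiment can be rounded with the guarantee known for a single static one. For time-varying instances this guarantee is the best possible. It remains open whether a smaller constant holds for time-invariant dynamics and pools, and what can be guaranteed when the pools react to the learner's draws. App. G lists limitations.

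## References

[1] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54, 1997.

[2] M. Bellare, S. Goldwasser, C. Lund, A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.

[3] C. I. Calle, S. D. Bopardikar. Probabilistic performance bounds for randomized sensor selection in Kalman filtering. arXiv:2103.11182.

[4] M. Dereziński, F. Liang, M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. arXiv:1906.04133.

[5] A. Gabizon, R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica* 28, 2008.

[6] V. Gupta, T. H. Chung, B. Hassibi, R. M. Murray. On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage. *Automatica* 42, 2006.

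[7] L. C. Lau, R. Wang, H. Zhou. Experimental design using interlacing polynomials. *SOSA*, 2025.

[8] J. Le Ny, E. Feron, M. A. Dahleh. Scheduling Kalman filters in continuous time. arXiv:0810.5148.

[9] D. Maity, D. Hartman, J. S. Baras. Sensor scheduling for linear systems: a covariance tracking approach. arXiv:2110.08924.

[10] A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 2015.

[11] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

[12] A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Math. Oper. Res.* 47, 2022.

[13] A. Poinas, R. Bardenet. On proportional volume sampling for experimental design in general spaces. arXiv:2011.04562.

[14] M. Singh, W. Xie. Approximation algorithms for D-optimal design. *Math. Oper. Res.* 45, 2020.

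[15] U. Tantipongpipat. λ-regularized A-optimal design and its approximation by λ-regularized proportional volume sampling. arXiv:2006.11182.

[16] L. Ye, S. Roy, S. Sundaram. On the complexity and approximability of optimal sensor selection for Kalman filtering. *ACC*, 2018.

[17] A. Y. Yıldız, L. Su, C. Joe-Wong, E. Yeh, S. Ioannidis. Markovian experimental design under concept drift. *NeurIPS*, 2026.

[18] H. Zhang, R. Ayoub, S. Sundaram. Sensor selection for Kalman filtering of linear dynamical systems: complexity, limitations and greedy algorithms. *Automatica* 78, 2017.

## A Compound Matrices and Expected Determinants

We write $[t^i]$ for coefficient extraction, $(m)_l=m(m-1)\cdots(m-l+1)$, and $C_0(X)=1$. The Cauchy–Binet formula gives $C_j(XY)=C_j(X)C_j(Y)$, so compounds of positive semidefinite matrices are positive semidefinite. Jacobi's identity states that, for invertible $Q$,

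$$\det Q\cdot C_j(Q^{-1})_{J,J'}=\pm\, C_{d-j}(Q)_{J'^c,J^c},\tag{6}$$

with a plus sign when $J=J'$.

A *tuple* is a list $(Y_0,\dots,Y_d)$ in which $Y_j$ is a symmetric matrix of order $\binom dj$. We compare tuples componentwise in the semidefinite order, and put $\mathbf C(Y)=(C_j(Y))_{j=0}^d$.

**Lemma 1.** *For any $d\times d$ matrices $F,K$, there is a linear, order-preserving map $\Phi_{F,K}$ on tuples such that*

$$\Phi_{F,K}\,\mathbf C(Y)=\mathbf C(FYF^\top+KK^\top)\quad\text{for all symmetric }Y.$$

*If $Y\succeq0$, then $C_j(tFYF^\top+KK^\top)$ is a polynomial in $t$ of degree at most $j$ with positive semidefinite coefficients.*

*Proof.* Group the $j$-subsets of $[2d]$ by the size $i$ of their intersection with $[d]$. In this ordering,

$$C_j(\operatorname{diag}(tY,I))=\bigoplus_{i=0}^j t^i\,C_i(Y)\otimes I_{\binom d{j-i}}.$$

Define the $j$-th component of $\Phi_{F,K}(Y_0,\dots,Y_d)$ as

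$$C_j([F\ K])\Big(\bigoplus_{i=0}^jY_i\otimes I\Big)C_j([F\ K])^\top.$$

Both claims follow from Cauchy–Binet. ∎

The next identity is the identically distributed case of the mixed characteristic polynomial formula of [10].

**Lemma 2.** *Let $X$ be a square matrix, and let $u_1v_1^\top,\dots,u_mv_m^\top$ be i.i.d. with mean $Y$. Then*

$$\mathbb E\det\Big(X+\sum_{a=1}^m u_av_a^\top\Big)=\sum_{l}(m)_l\,[z^l]\det(X+zY).$$

*Proof.* Since $\det(X+uv^\top)=\det X+\operatorname{tr}(\operatorname{adj}(X)uv^\top)$, we have

$$\mathbb E\det(X+zY+uv^\top)=(1+\partial_z)\det(X+zY).$$

Apply this $m$ times and set $z=0$. ∎

## B Proof of Theorem 1

Let $\mathcal L$ be the linear functional on polynomials in $t$ of degree at most $d$ with $\mathcal Lt^i=1/\alpha_i$. It acts entrywise on matrices. Define

$$\mathbf D(Y)=\big(C_j(Y)/\alpha_j\big)_{j=0}^d=\mathcal L\,\mathbf C(tY).$$

The theorem asserts that $\mathbb E\,\mathbf D(\Sigma_k)\preceq\mathbf C(\bar\Sigma_k)$. The proof has three steps.

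1. For a fixed prior $P$, we bound the expected compounds of the posterior covariance.
2. We relax this bound to one that is linear in $\mathbf D(P^{-1})$.
3. We treat the drift in the same way and apply induction.

**A single stage.** Fix $P\succ0$, a pool and $\pi$, and drop the stage index. Let $S$ follow (4), and let $\Sigma=(P+B(S))^{-1}$.

**Lemma 3.** *With $N_j=\sum_{i=0}^j\alpha_i\,[t^i]C_j(tP+\bar B)$, we have $\mathbb E\,C_j(\Sigma)\preceq\alpha_jN_j^{-1}$.*

*Proof.* For invertible $\Theta$, replace each $x$ by $\Theta x$ and $P$ by $\Theta P\Theta^\top$. The law of $S$ is unchanged, and both sides of the claim undergo the same congruence. So we may assume that $P=I$ and $\bar B=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. At most $r$ of the $\lambda_i$ are nonzero. Put

$$\gamma_l=\frac{(n)_l}{n^l},\qquad\lambda_L=\prod_{i\in L}\lambda_i,\qquad f(J)=\sum_{L\subseteq J}\gamma_{|L|}\lambda_L .$$

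Let $\mathbb E_0$ denote expectation when the indices of $S$ are i.i.d. from $\pi$. Lemma 2, applied to each minor, gives

$$\mathbb E_0\,C_s(I+B(S))=\sum_l\gamma_l\,[z^l]C_s(I+z\bar B).$$

This matrix is diagonal, with entries $f(J)$ for $|J|=s$. The law (4) has density $\det(I+B(S))/f([d])$ with respect to the i.i.d. law. By (6), $\mathbb E\,C_j(\Sigma)$ is therefore diagonal, with entries $f(J^c)/f([d])$ for $|J|=j$.

Fix such a $J$ and expand

$$f([d])=\sum_{L'\subseteq J}\ \sum_{L\subseteq J^c}\gamma_{|L|+|L'|}\,\lambda_L\lambda_{L'}.$$

Consider a term with $\lambda_L\lambda_{L'}\neq0$, and let $l=|L|$ and $s=|L'|$. Then $l\le d-j$ and $l+s\le r$. Hence $l+a\le q_{j-a}$ for $0\le a<s$, and

$$\frac{\gamma_{l+s}}{\gamma_l}=\prod_{a=0}^{s-1}\frac{n-l-a}{n}\ \ge\ \prod_{a=0}^{s-1}\frac{n-q_{j-a}}{n}=\frac{\alpha_{j-s}}{\alpha_j}.$$

It follows that

$$f([d])\ \ge\ \frac{f(J^c)}{\alpha_j}\sum_{L'\subseteq J}\alpha_{j-|L'|}\lambda_{L'}.$$

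The last sum is the $(J,J)$ entry of the diagonal matrix $N_j$. ∎

**Linearization.** The next step is the Gauss–Markov inequality, applied to compounds.

**Lemma 4.** *If $F+K\bar B^{1/2}=I$, then $\mathbb E\,\mathbf D(\Sigma)\preceq\Phi_{F,K}\,\mathbf D(P^{-1})$.*

*Proof.* Let

$$Z=\begin{bmatrix}P^{1/2}\\ \bar B^{1/2}\end{bmatrix},\qquad \Lambda=[\,FP^{-1/2}\ \ K\,],\qquad E_t=\operatorname{diag}(tI_d,I_d).$$

Then

$$\Lambda Z=I,\qquad Z^\top E_tZ=tP+\bar B,\qquad \Lambda E_t\Lambda^\top=tFP^{-1}F^\top+KK^\top.$$

The matrix $C_j(E_t)$ is diagonal, with powers of $t$ as entries. Replace each entry $t^i$ by $\alpha_i$, and call the result $\Delta$. Then $N_j=C_j(Z)^\top\Delta\,C_j(Z)$ and $\Delta^{-1}=\mathcal L\,C_j(E_t)$.

The matrix $\Delta^{1/2}C_j(Z)N_j^{-1}C_j(Z)^\top\Delta^{1/2}$ is an orthogonal projection, so it is at most $I$. Conjugate this inequality by $C_j(\Lambda)\Delta^{-1/2}$ and use $C_j(\Lambda)C_j(Z)=I$. We get

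$$N_j^{-1}\preceq C_j(\Lambda)\Delta^{-1}C_j(\Lambda)^\top=\mathcal L\,C_j(tFP^{-1}F^\top+KK^\top).$$

By linearity, the right side is the $j$-th component of $\Phi_{F,K}\mathbf D(P^{-1})$. Now apply Lemma 3. ∎

**Drift and induction.** For $Y\succeq0$, Lemma 1 gives $C_j(tA_kYA_k^\top+W_k)=\sum_{i\le j}t^iX_i$ with $X_i\succeq0$. Since $\alpha_i\le\alpha_j$ for $i\le j$, we have $\sum_iX_i/\alpha_j\preceq\sum_iX_i/\alpha_i$. That is,

$$\mathbf D(A_kYA_k^\top+W_k)\preceq\Phi_{A_k,W_k^{1/2}}\,\mathbf D(Y).\tag{7}$$

Take the gains of the fractional filter, $F_k=\bar\Sigma_k\bar P_k$ and $K_k=\bar\Sigma_k\bar B_k^{1/2}$. They are not random, and they satisfy

$$F_k+K_k\bar B_k^{1/2}=I,\qquad F_k\bar P_k^{-1}F_k^\top+K_kK_k^\top=\bar\Sigma_k.$$

Put $\Phi_k=\Phi_{F_k,K_k}\circ\Phi_{A_k,W_k^{1/2}}$ and $H_k=F_kA_k$. Lemma 4 and (7) give, for every value of $\Sigma_{k-1}\succ0$,

$$\mathbb E\big[\mathbf D(\Sigma_k)\mid\Sigma_{k-1}\big]\preceq\Phi_k\,\mathbf D(\Sigma_{k-1}).\tag{8}$$

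Lemma 1 gives

$$\Phi_k\,\mathbf C(Y)=\mathbf C\big(\bar\Sigma_k+H_k(Y-\bar\Sigma_{k-1})H_k^\top\big).\tag{9}$$

Initially $\mathbf D(\Sigma_0)\preceq\mathbf C(\bar\Sigma_0)$, because $\alpha_j\ge1$. As $\Phi_k$ is linear and order-preserving, induction yields

$$\mathbb E\,\mathbf D(\Sigma_k)\preceq\Phi_k\,\mathbb E\,\mathbf D(\Sigma_{k-1})\preceq\Phi_k\,\mathbf C(\bar\Sigma_{k-1})=\mathbf C(\bar\Sigma_k).$$

**Sampling.** Draw the indices one at a time. After $s$ draws, let $P'$ be $P$ plus the outer products drawn so far. By Lemma 2, the next index equals $i$ with probability proportional to

$$\pi_i\sum_l(n-s-1)_l\,[z^l]\det\big(P'+x_ix_i^\top+z\bar B/n\big).$$

These coefficients can be found by interpolation. ∎

## C Proof of Theorem 2

**The potential.** For $0\le k\le l\le T$, let $H_{lk}=H_l\cdots H_{k+1}$, with $H_{ll}=I$. Define

$$V_{kl}(Y)=\frac{\mathcal L\det\big(\bar\Sigma_l+H_{lk}(tY-\bar\Sigma_k)H_{lk}^\top\big)}{\det\bar\Sigma_l}.$$

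By (9) and linearity, the numerator is the last component of $\Phi_l\cdots\Phi_{k+1}\mathbf D(Y)$. Hence

$$V_{0l}(\Sigma_0)\le1,\qquad V_{ll}(Y)=\frac{\det Y}{\alpha\det\bar\Sigma_l},$$

and (8) gives

$$\mathbb E[V_{kl}(\Sigma_k)\mid\Sigma_{k-1}]\le V_{k-1,l}(\Sigma_{k-1})\qquad(1\le k\le l).\tag{10}$$

At stage $k$, choose a design for which $\sum_{l\ge k}\omega_lV_{kl}(\Sigma_k)$ is at most its mean under (4). Set $\omega_0=0$. By (10), the quantity

$$\sum_{l<k}\omega_lV_{ll}(\Sigma_l)+\sum_{l\ge k}\omega_lV_{kl}(\Sigma_k)$$

is non-increasing in $k$. It is at most $1$ at $k=0$. Its value at $k=T$ gives the first claim.

**Finding the design.** Fix the $n$ indices one at a time, never increasing the conditional mean. Let $Q=P_k+B_k(S)$, and let $\mathbb E_0$ average the unfixed indices i.i.d. from $\pi_k$. The conditional mean of $V_{kl}$ is

$$\mathbb E_0[\det Q\cdot V_{kl}(Q^{-1})]\,\big/\,\mathbb E_0[\det Q].$$

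With $H=H_{lk}$ and $X=\bar\Sigma_l-H\bar\Sigma_kH^\top$, we have

$$\det Q\cdot\det(X+tHQ^{-1}H^\top)=\det\begin{pmatrix}Q&-tH^\top\\ H&X\end{pmatrix}.$$

The unfixed indices add i.i.d. rank-one terms to this block matrix. Lemma 2 and interpolation in $(z,t)$ therefore compute both expectations.

All numbers have polynomial length. Indeed, $\Sigma_k$ is a Schur complement of the joint covariance of $\beta_k$ and the labels, which is a rational matrix of polynomial size. The same holds for $\bar\Sigma_k$, using one label of noise variance $1/(n\pi_{li})$ for each positive weight with $l\le k$. The other quantities are products, inverses and determinants of polynomially many such matrices.

**Choosing the plan.** By (3) and induction, $\bar\Sigma_k^{-1}=\Psi_k(\bar\Sigma_{k-1}^{-1})+\bar B_k$ is concave in the plan. Thus $\bar{\mathcal J}=\sum_k\omega_k\log\det\bar\Sigma_k^{-1}$ is concave on a product of simplices. Every schedule defines a plan with the same covariances, so $\max\bar{\mathcal J}\ge\mathcal J^*$.

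The function $\bar{\mathcal J}$ lies between its values with all weights $\pi_{ki}$ set to $0$ and all set to $1$, so its range is polynomially bounded. Its values and gradients can be computed to any precision in polynomial time. The ellipsoid method therefore finds a rational plan within $\varepsilon$ of the maximum. Rounding it and applying Jensen's inequality gives $\mathcal J\ge\bar{\mathcal J}-\log\alpha$. Finally, $\log\alpha+\varepsilon\le d$ by (5). ∎

## D Proof of Theorem 3

**Part (a).** Let $\Gamma_\pi(Q)=\Psi(Q)+\bar B(\pi)$. Taking $x=0$ in (3) gives $\Psi(Q)\preceq W^{-1}$. So the iterates of $\Gamma_\pi$ from $W^{-1}+\bar B(\pi)$ decrease to a limit. The limit is a fixed point, since the infimum in (3) commutes with the infimum over iterates. By monotonicity, any $Q$ with $0\preceq Q\preceq\Gamma_\pi(Q)$ lies below all the iterates. The limit is thus the largest such $Q$, and it equals $\bar Q(\pi)$.

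The condition $Q\preceq\Gamma_\pi(Q)$ is equivalent to

$$y^\top(Q-\bar B(\pi))y\le x^\top Qx+(y-Ax)^\top W^{-1}(y-Ax)\quad\text{for all }x,y.\tag{11}$$

These inequalities are affine in $(\pi,Q)$, and they remain true when $\pi$ increases. Hence $\bar Q$ is concave and non-decreasing, and so is $G$. The pairs $(\pi,Q)$ with $\pi$ in the simplex, $Q\succeq0$ and (11) form a compact set, so the maximum is attained. It is finite because $\bar Q(\pi)\succeq\bar B(\pi)\succ0$ for uniform $\pi$.

**Part (b).** Put $Q_k=\Sigma_k^{-1}$. These matrices are bounded, since $Q_k\preceq W^{-1}+B(S_k)$ for $k\ge1$. By (3),

$$y^\top(Q_k-B(S_k))y\le x^\top Q_{k-1}x+(y-Ax)^\top W^{-1}(y-Ax).$$

Average over $k\le T$. The averages of $Q_k$ and $Q_{k-1}$ differ by $O(1/T)$. Every limit point of the pair formed by the empirical selection frequencies and the average of $Q_k$ therefore satisfies (11). Concavity and upper semicontinuity of $\log\det$ give the claim.

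For the remaining parts, change coordinates so that $\bar Q(\pi^*)=I$. This shifts all log-determinants by the same constant and makes $G^*=0$. Since $W\succ0$, there is $\eta\in(0,1)$ with $AA^\top\preceq\eta(AA^\top+W)$.

**Part (c).** Suppose that $\bar\Sigma_{k-1}\preceq(1+s)I$ with $s\ge0$. Then $\bar P_k^{-1}\preceq(1+\eta s)(AA^\top+W)$. The identity $(AA^\top+W)^{-1}+\bar B(\pi^*)=I$ gives $\bar\Sigma_k\preceq(1+\eta s)I$. Thus $\limsup_k\det\bar\Sigma_k\le1$. Apply (5) and Jensen's inequality.

**Part (d).** Use the constant reference $\bar\Sigma_k\equiv I$. This is allowed because (8) holds for every actual covariance. Now $H=\bar PA$, where $\bar P=(AA^\top+W)^{-1}\preceq I$, and so $HH^\top\preceq\eta\bar P\preceq\eta I$. The potentials of App. C depend only on $m=l-k$:

$$V_m(Y)=\mathcal L\det\big(I-H^m(H^m)^\top+tH^mY(H^m)^\top\big).$$

The polynomial has nonnegative coefficients and $\alpha_i\ge1$, so

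$$0\le V_m(Y)\le\det(I+\eta^mY)\le1+\eta^m\det(I+Y)=1+\eta^m\alpha\det(I+Y^{-1})\,V_0(Y).$$

Choose $L\ge1$ such that

$$\eta^L\alpha\,\big(1+\|W^{-1}\|+n\max_i\|x_i\|^2\big)^d\le\varepsilon.$$

Then $V_L(\Sigma_k)\le1+\varepsilon V_0(\Sigma_k)$ for all $k\ge1$.

Let $U=\sum_{m=0}^{L-1}V_m$. The policy uses the procedure of App. C to pick a design for which $U(\Sigma_k)$ is at most its mean under (4). This takes $\mathrm{poly}(n,d,p,L)$ arithmetic operations per stage, where $p$ is the pool size. By (10), for $k\ge2$,

$$U(\Sigma_k)\le U(\Sigma_{k-1})+1-(1-\varepsilon)V_0(\Sigma_{k-1}).$$

Since $U\ge0$ and $V_0(Y)=\det Y/\alpha$, summing gives $\limsup_T\frac1T\sum_{k\le T}\det\Sigma_k\le\alpha/(1-\varepsilon)$. Jensen's inequality completes the proof. ∎

## E Proof of Theorem 4

At each stage, one coordinate is measured in the presence of nuisance coordinates and is then stored. Canceling the nuisance costs an integer design whole labels, but costs a fractional plan almost nothing. The same effect underlies the static A-optimal gap in [12]. Drift lets us repeat it for each coordinate.

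**The construction.** Let $M$ be a large integer and $\Sigma_0=I$. For $j=1,\dots,d$, set

$$A_j=\operatorname{diag}(I_{j-1},0),\qquad W_j=\operatorname{diag}(0,M^2I_{d-j+1}).$$

Thus stage $j$ keeps the first $j-1$ coordinates and redraws the rest. Take vectors $u_0,\dots,u_p\in\mathbb R^{q_j}$, placed in coordinates $j+1,\dots,j+q_j$. The pool at stage $j$ is

$$x_0=e_j+u_0,\qquad x_i=Mu_i\quad(i\ge1).$$

Its rank is at most $q_j+1\le r$.

The labels of stage $j$ involve only coordinates drawn at that stage. Hence $\Sigma_d=\operatorname{diag}(1/\nu_1,\dots,1/\nu_d)$. If $x_i$ has multiplicity $b_i$ at stage $j$, integer or fractional, the Schur complement formula gives

$$\nu_j=\min_h\Big\{\frac{1+\|h\|^2}{M^2}+b_0(1-u_0^\top h)^2+M^2\sum_{i\ge1}b_i(u_i^\top h)^2\Big\}.\tag{12}$$

Call $u_0,\dots,u_p\in\mathbb R^q$ *$R$-separated* if, for every $I\subseteq[p]$ with $|I|<q$, there is $h$ with $\|h\|\le R$, $u_0^\top h=1$, and $u_i^\top h=0$ for $i\in I$. For $R$-separated vectors, every integer design has

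$$\nu_j\le n-q_j+(1+R^2)/M^2.\tag{13}$$

To see this, suppose first that the design uses at least $q_j$ of $x_1,\dots,x_p$. Then $b_0\le n-q_j$, and we take $h=0$ in (12). Otherwise we take the separating vector $h$.

Conversely, if $u_0=\sum_{i\in I}u_i$, then $1=(1-u_0^\top h)+\sum_{i\in I}u_i^\top h$. Cauchy–Schwarz gives

$$\nu_j\ge\Big(\frac1{b_0}+\sum_{i\in I}\frac1{M^2b_i}\Big)^{-1}.\tag{14}$$

**Part (a).** Let $u_1,\dots,u_{q_j}$ be the standard basis and let $u_0$ be their sum. These vectors are $1$-separated. The plan with $b_i=1/M$ for $i\ge1$ and $b_0=n-q_j/M$ has $\nu_j\ge n-o(1)$ as $M\to\infty$, by (14). Every schedule has $\nu_j\le n-q_j+o(1)$, by (13). Multiplying over the first $j$ coordinates gives the claim.

**Part (b).** We use the following result of [2], in the form given in [1]. For each integer $c\ge2$, given a set system on $[N]$ and an integer $\kappa\ge1$, it is NP-hard to distinguish these two cases:

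- YES: some $\kappa$ of the sets partition $[N]$.
- NO: every cover of $[N]$ has at least $c\kappa$ sets.

We may assume that the sets cover $[N]$ and that $N\ge c\kappa$, since otherwise the answer is immediate. We may also add all singletons, which preserves both cases.

**Lemma 5.** *For each $0\le q\le c\kappa$, one can compute in polynomial time vectors $u_0,\dots,u_p\in\mathbb Z^q$ and an integer $R$ with these properties. The vectors $u_1,\dots,u_p$ span $\mathbb R^q$. In the YES case, $u_0$ is a sum of $\kappa$ of them. In the NO case, the system is $R$-separated.*

*Proof.* The case $q=0$ is trivial. Let $a_1,\dots,a_p$ be the incidence vectors of the sets, and let $a_0=\mathbf 1$. Following Gabizon and Raz [5], put

$$\Omega_q=(\tau^{ab})_{a\in[q],\,b\in[N]},\qquad\tau=N^{2N}+1,\qquad u_i=\Omega_qa_i.$$

We claim that $\Omega_q$ preserves the independence of any $s\le q$ vectors with entries in $\{0,1\}$. Let $X$ be the $N\times s$ matrix they form, and regard $\tau$ as an indeterminate. In the Cauchy–Binet expansion of $\det(\Omega_sX)$, a row basis $b_1<\dots<b_s$ of $X$ contributes a polynomial of degree exactly $\sum_a ab_a$, by the rearrangement inequality. The basis chosen greedily from the last row backward dominates every other basis entrywise. It alone attains the largest degree.

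So $\det(\Omega_sX)$ is a nonzero integer polynomial. Its coefficients have absolute value at most $s!N^s\le N^{2N}$. A nonzero integer root must divide the lowest nonzero coefficient, so our value of $\tau$ is not a root. This proves the claim.

The singletons now give the spanning property, and the YES case follows by linearity. In the NO case, fewer than $q$ sets leave an element uncovered, so $a_0$ is outside the span of their incidence vectors. Apply the claim to $a_0$ together with a basis chosen among those vectors. It shows that $u_0$ is outside the span of their images. Cramer's rule gives a separating vector of norm at most $R=q\cdot q!\,(\max_i\|u_i\|_\infty)^q$. ∎

Take $c\ge3$, $r=d=c\kappa$ and $n=\lceil d/\theta\rceil$. At stage $j$, use the vectors of Lemma 5 with $q=q_j=d-j$. Let $R$ be the largest of the resulting bounds, and set $M=cn^2(1+R)$. The instance has polynomial size. Put all the weight on stage $d$.

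In the YES case, use each of the $\kappa$ cover vectors once and use $x_0$ for the remaining labels. By (14), $\nu_j\ge n-\kappa-1\ge(1-2/c)n$. In the NO case, (13) gives $\nu_j\le(1+1/c)(n-q_j)$. Thus

$$\text{YES: }\ e^{\mathcal J^*/d}\ge(1-2/c)\,n,\qquad\qquad\text{NO: }\ e^{\mathcal J^*/d}\le(1+1/c)\,n\,\alpha^{-1/d}.$$

An algorithm with ratio below $\alpha^{1/d}(1-2/c)/(1+1/c)$ would distinguish the two cases. Taking $c$ large proves the first claim. For $n=d$, note also that $d\ge c$ and $(d^d/d!)^{1/d}\to e$. ∎

The result also holds for uniform weights. Append stages with $A=I$, $W=0$ and pool $\{0\}$. The log-determinants at the first $d$ stages are polynomially bounded, so polynomially many added stages make their contribution negligible.

## F Proof of Theorem 5

Apply Lemma 5 with $c=2$ and $q=n=2\kappa$, and let $d=n+1$. In (1), take $\sigma_w=1$, $\rho=1-1/M$ and $\Sigma_0=I$, for an integer $M\ge2$. The pool is

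$$x_0=(Mu_0,1),\qquad x_i=(Mu_i,0)\quad(i\ge1).$$

It spans $\mathbb R^d$. Below, $\mathrm{poly}$ denotes a polynomial in the size of the set system that does not depend on $M$. Put $Q_k=\Sigma_k^{-1}$.

**The NO case.** For each design $S_k$ there is a vector $v_k=(-h_k/M,1)$, with $\|h_k\|\le R$, orthogonal to all selected vectors. If $x_0$ is not selected, take $h_k=0$. Otherwise fewer than $n$ other vectors are selected, and we use separation.

Take $y=v_k$ and $x=\rho v_{k-1}$ in (3). For $k\ge2$ this gives

$$v_k^\top Q_kv_k\le\rho^2v_{k-1}^\top Q_{k-1}v_{k-1}+\|v_k-\rho^2v_{k-1}\|^2\le\rho^2v_{k-1}^\top Q_{k-1}v_{k-1}+\frac{4(R^2+1)}{M^2}.$$

Since $1-\rho^2\ge1/M$ and $\|v_k\|\ge1$, we obtain $\limsup_k\lambda_{\min}(Q_k)\le4(R^2+1)/M$. The other $n$ eigenvalues are at most $1+n\max_i\|x_i\|^2$. Therefore

$$\mathrm{OPT}\le(2n-1)\log M+\mathrm{poly}.$$

**The YES case.** Use a schedule of period $4n$. Its first stage selects $x_0$ and the $\kappa$ cover vectors, padded arbitrarily to size $n$. Its other stages select $n$ vectors $x_i$, $i\ge1$, whose $u_i$ form a basis. Let $\Xi=\sum u_iu_i^\top$ over this basis. By integrality, $\det\Xi\ge1$.

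Subtracting the cover vectors from $x_0$ gives $e_d$. So the last coordinate has posterior variance at most $\kappa+1$ after the first stage of a period. This variance grows by at most $1$ per stage, and hence never exceeds $5n$.

After a basis stage, the posterior covariance of the first $n$ coordinates is at most $M^{-2}\Xi^{-1}$. Fischer's inequality gives $\det\Sigma_k\le5nM^{-2n}$. At the first stage of each later period, that covariance is at most $I+\Xi^{-1}$, so $\log\det\Sigma_k\le\mathrm{poly}$. Averaging over a period,

$$\mathrm{OPT}\ge\Big(1-\frac1{4n}\Big)2n\log M-\mathrm{poly}=\Big(2n-\frac12\Big)\log M-\mathrm{poly}.$$

The two cases differ by at least $\frac12\log M-\mathrm{poly}$. For any constant $C$, an integer $M$ of polynomial length makes this difference exceed $2d\log C$. An estimate of $\exp(\mathrm{OPT}/d)$ within the factor $C$ would then distinguish them. ∎

## G Limitations

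The results concern linear-Gaussian models with known dynamics, and experiments may be repeated, as in [17]. We make no claim about the extended Kalman filter. Thm. 1 bounds expectations at each stage, while the deterministic guarantees bound averages over stages. The lookahead $L$ in Thm. 3(d) grows with the memory of the fractional filter. The instances in Thm. 4 are time-varying, so they do not show that $\alpha$ is optimal in the time-invariant setting of Thm. 3.
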